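# How Impulsive Can the Noise Be in Sequential Random Distortion Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential random distortion testing (*Seq*RDT) decides whether the empirical mean of a non-stationary signal, observed in i.i.d. additive noise, stays near a nominal value. Khanduri, Pastor, Sharma and Varshney proved consistency for noise with three moments, and guaranteed prescribed error probabilities for Gaussian noise. We study how far any test that knows the noise law can extend these two guarantees, for positive and finite tolerances. If the empirical mean converges, consistent tests exist whenever the symmetrized noise generates a recurrent random walk. In the Feller class, which contains all stable laws, recurrence is also necessary. If the empirical mean obeys fixed bounds and the noise density is comparable to $L(|x|)/(1+x^2)$, with $L$ nondecreasing and slowly varying, arbitrarily small error probabilities can be guaranteed if and only if $\int^\infty dx/(xL(x)^{5/3})=\infty$. In Cauchy noise of large scale $s$, with tolerances and error levels fixed, the minimax expected sample size of this second problem is $\exp(\Theta(s^{5/3}))$, whereas $O(s^2)$ samples suffice for constant signals.

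**Index Terms**—Sequential testing, random distortion testing, impulsive noise, minimax lower bounds, recurrence.

## I. INTRODUCTION

Random distortion testing (RDT) [2] replaces a statistical model of the signal by a tolerance on its deviation from a nominal value. In the sequential version of Khanduri, Pastor, Sharma and Varshney [1], and in its truncated variant [3], the tolerance applies only to the empirical means of the signal. Two guarantees are proved in [1]. If the noise has three moments, the probabilities of false alarm (PFA) and missed detection (PMD) vanish as the buffer grows [1, Theorem 4.2]. If the noise is Gaussian, they can be kept below prescribed levels for all admissible signals at once [1, Theorem 5.2].

Impulsive interference is often modeled by stable laws, which may have no mean. This is harmless for a constant signal, since the sample median still locates it. In the RDT model, however, the $n$th signal sample may be of order $n$, and such a sample changes the empirical mean by a constant. A test therefore cannot simply discard large observations. We ask for which noise laws the two guarantees remain attainable by some test.

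The closest statistical results that we know do not cover this question. Robust mean estimation [4], [5] and heavy-tailed change detection [6] concern constant or piecewise constant means. Asymptotic confidence sequences for running averages of time-varying means [7], [8] rest on Gaussian approximation. Sequential testability has been characterized for i.i.d. observations [9].

Two probabilistic results are closer in mechanism. Bhattacharya, Palmowski and Zwart [10] show how noise of tail index above one keeps its empirical mean away from zero by jumping at geometrically spaced times. Peres and Sly [11] prove that a deleted point of a symmetrically stable perturbation of $\mathbb Z$ is detectable exactly when the index is at least one. They treat the Cauchy case by averaging over scales, as we also do. We further borrow Fourier deconvolution [12] and the second moment method for mixtures [13].

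Our contributions, all for a known noise law and positive finite tolerances, are the following.

- For signals with a convergent empirical mean, recurrence of the symmetrized noise walk implies consistent testability (Theorem 4.1). The converse holds in the Feller class (Corollary 5.2). It follows from a lower bound that requires no regularity of the noise (Theorem 5.1).
- For noise densities comparable to $L(|x|)/(1+x^2)$, with $L$ nondecreasing and slowly varying, we give the exact criterion for guaranteed error levels (Theorem 5.4). It is strictly stronger than recurrence.
- In Cauchy noise of large scale $s$, the logarithm of the minimax expected sample size at fixed error levels has order $s^{5/3}$ (Theorem 6.1).

The exponent $5/3$ comes from the absolute value in the alternative hypothesis of [1]. It allows the empirical mean to change sign by a single jump, which can pass for a noise impulse.

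Section II states the problem. Sections III and IV construct the statistics and the tests. Section V proves the lower bounds, and Section VI treats Cauchy noise. Sections VII and VIII discuss the results and conclude.

*Notation:* We write $\langle U\rangle_N=N^{-1}\sum_{n\le N}U_n$. The $j$th *octave* is $O_j=(2^{j-1},2^j]\cap\mathbb N$. For the noise $X_1,X_2,\dots$, put
$$\varphi(t)=\mathbb Ee^{\mathrm itX_1},\qquad \psi(t)=1-|\varphi(t)|^2,\qquad V(r)=\mathbb E[X_1^2;\,|X_1|\le r].$$
Since $\psi(t)=\mathbb E[1-\cos t(X_1-X_2)]$ and $\psi\le2(1-\operatorname{Re}\varphi)$, we have, for $m\in\mathbb Z$ and $t>0$,
$$\psi(mt)\le m^2\psi(t),\qquad \psi(t)\le2\mathbb E[1-\cos tX_1]\le t^2V(1/t)+4\mathbb P[|X_1|>1/t].\tag{1}$$
Total variation distance is denoted by $d$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d\le H$ and that $H^2$ is subadditive over products. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the tolerances and the noise law.

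## II. PROBLEM STATEMENT AND ASSUMPTIONS

We observe $Y_n=\Xi_n+X_n$. The $X_n$ are i.i.d. with a known law $\mathbb F$ and are independent of the signal $\Xi$. We take the nominal value to be $\xi_0=0$, fix tolerances
$$0<\tau^-<\tau^+<\tau_H<\infty,$$
and put $\theta=(\tau^++\tau_H)/2$. A test consists of an almost surely finite stopping time $T$ and a decision $\mathcal D\in\{0,1\}$. It may be randomized.

### A. Assumptions

The first two assumptions are those of [1]. The second includes the bound $\tau_H$ from [1, Eq. (6)].

*Assumption 2.1 (Convergent mean):* Almost surely, $\langle\Xi\rangle_N$ has a finite limit $\langle\Xi\rangle_\infty$. Its modulus is at most $\tau^-$ under $\mathcal H_0$ and at least $\tau^+$ under $\mathcal H_1$.

*Assumption 2.2 (Bounded mean):* For a known $N_0$, almost surely for all $N\ge N_0$,
$$\mathcal H_0:\ |\langle\Xi\rangle_N|\le\tau^-,\qquad\qquad \mathcal H_1:\ \tau^+\le|\langle\Xi\rangle_N|\le\tau_H.$$

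The two guarantees of [1] correspond to two properties of the noise law.

- $\mathbb F$ is *consistently testable* if, for all tolerances, some sequence of tests has error probability tending to zero for each signal satisfying Assumption 2.1.
- $\mathbb F$ is *uniformly testable* if, for all tolerances, all $N_0$ and all $\alpha,\beta\in(0,1/2)$, some test has PFA $\le\alpha$ and PMD $\le\beta$ for every signal satisfying Assumption 2.2.

We call $\mathbb F$ *recurrent* if the random walk with steps distributed as $X_1-X_2$ is recurrent. By the Chung–Fuchs criterion [14], this means that $\int_0^\delta dt/\psi(t)=\infty$ for every $\delta>0$.

The last assumption is used only where it is named.

*Assumption 2.3 (Near-Cauchy noise):* We have $X_n=sX_n^*$ with $s\ge1$, and $X_1^*$ has a density $f$ satisfying
$$c\,\frac{L(|x|)}{1+x^2}\le f(x)\le C\,\frac{L(|x|)}{1+x^2},$$
where $L:[0,\infty)\to[1,\infty)$ is nondecreasing and slowly varying. We put $\Lambda_j=sL(2^j/s)$.

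Under Assumption 2.3, the constants $c,C$ do not depend on $s$. The quantity $\Lambda_j$ is the order of the number of noise samples of size about $2^j$ in $O_j$. Potter's bound [15, Theorem 1.5.6] gives
$$L(y)\le C(y/x)^{1/2}L(x),\qquad 1\le x\le y.\tag{2}$$
Let $V^*$ be the truncated second moment of $X_1^*$. Integration and (1) give, for $r\ge1$ and $t>0$,
$$crL(r)\le V^*(r)\le CrL(r),\qquad \mathbb P[|X_1^*|>r]\le \frac{CL(r)}r,\qquad \psi(t)\le CstL\Big(\frac1{st}\Big).\tag{3}$$

*Remark 1:* *Seq*RDT itself fails in Cauchy noise. Indeed, $\langle X\rangle_N$ then has the law of $X_1$, while the upper threshold has a finite limit [1, Proposition 4.1]. For $\Xi=0$, the PFA thus stays bounded away from zero as the buffer grows. ∎

## III. TEST STATISTIC

We first estimate a smooth function of a single signal sample, with almost no bias. Let $G(x)=\sum_m g_me^{\mathrm imx}$ be real, infinitely differentiable and $2\pi$-periodic. For $t>0$ and $\epsilon\in(0,1/2]$ such that $\psi(t)\le\epsilon$, define the real function
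$$\hat G^{t,\epsilon}(y)=\sum_{m^2\le1/(2\epsilon)}g_m\frac{e^{\mathrm imty}}{\varphi(mt)}.$$

**Proposition 3.1:** For every noise law and every $x\in\mathbb R$,
$$|\mathbb E\hat G^{t,\epsilon}(x+X_1)-G(tx)|\le C\epsilon^4,\qquad \operatorname{Var}\hat G^{t,\epsilon}(x+X_1)\le C\epsilon,$$
where $C$ depends only on $G$.

*Proof:* By (1), $|\varphi(mt)|^2\ge1/2$ for every retained $m$. The expectation is the truncated Fourier series of $G$ at $tx$, and $g_m$ decays faster than any power of $m$. This bounds the bias. The standard deviation is at most
$$\sum_{m^2\le1/(2\epsilon)}|g_m|\frac{\sqrt{\psi(mt)}}{|\varphi(mt)|}\le\sqrt{2\epsilon}\sum_m|mg_m|.\qquad∎$$

Fix three such functions $G_1,G_2,G_3$ with the following values on $[-1,1]$: $G_1(x)=x$, $G_2(x)=x^2$, and $G_3\ge0$, with
$$G_3(x)=0\ \text{ if }|x|\le\tau^-/\tau_H,\qquad G_3(x)=1\ \text{ if }\tau^+/\tau_H\le|x|\le1.$$

For the rest of this section, suppose that Assumption 2.3 holds. Set $t_n=1/(\tau_H(2n-1))$. By (2) and (3), there is a constant $C_0$ such that $\psi(t_n)\le\epsilon_n:=C_0\Lambda_j2^{-j}$ for $n\in O_j$. Write $\hat G_{l,n}=\hat G_l^{t_n,\epsilon_n}(Y_n)$, and put
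$$\Delta=\tau^+-\tau^-,\quad u_0=\tau^-+\frac\Delta4,\quad u_1=\tau^+-\frac\Delta4,\quad \gamma=\frac{u_1^2-u_0^2}4,\quad K_0=\Big\lceil\frac{16\tau_H}\Delta\Big\rceil.$$

A *window* $I=(n_1,n_2]$ is a union of $K\ge K_0$ consecutive octaves. With $h=\sum_{n\in I}1/n$ and $b_n=1/(nht_n)$, define
$$Q_I=\sum_{n\ne n'}b_nb_{n'}\hat G_{1,n}\hat G_{1,n'}+\sum_nb_n^2\hat G_{2,n}+u_1^2\sum_n\hat G_{3,n}-\frac{u_0^2+u_1^2}2,\tag{4}$$
where all indices range over $I$. The first two sums estimate the square of a weighted mean of the signal. The third detects sign changes of $\langle\Xi\rangle_n$.

**Proposition 3.2:** Suppose that Assumptions 2.2 and 2.3 hold. There is $n_*\ge N_0$, independent of $s$, with the following property. If $n_1\ge n_*$ and $\Lambda_j\le\min(\Lambda,2^{j/2})$ for every octave $O_j\subset I$, then, conditionally on $\Xi$:

(i) $\mathbb EQ_I\le-\gamma$ under $\mathcal H_0$, and $\mathbb EQ_I\ge\gamma$ under $\mathcal H_1$;

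(ii) $\operatorname{Var}Q_I\le C(K\Lambda+\Lambda^2/K^2)$.

*Proof of statement (i):* Write $m_n=\langle\Xi\rangle_n$ and $x_n=t_n\Xi_n$. Since $\Xi_n=nm_n-(n-1)m_{n-1}$, we have $|x_n|\le1$ and
$$\mu:=\sum_{n\in I}b_nx_n=\frac1h\sum_{n\in I}\frac{m_{n-1}}n+\frac{m_{n_2}-m_{n_1}}h.$$
As $h\ge K/2$, the last term has modulus at most $\Delta/4$. Also, $b_n\le4\tau_H/K$ and $|\mu|\le2\tau_H$.

Under $\mathcal H_0$, we have $|\mu|\le u_0$ and all $G_3(x_n)$ vanish. Under $\mathcal H_1$, if $m_{n_1},\dots,m_{n_2}$ have the same sign, then $|\mu|\ge u_1$. Otherwise $m_{n-1}m_n<0$ for some $n\in I$. Then $|\Xi_n|\ge\tau^+(2n-1)$, so $G_3(x_n)=1$. Hence
$$\mu^2+u_1^2\sum_nG_3(x_n)-\frac{u_0^2+u_1^2}2\tag{5}$$
is at most $-2\gamma$ under $\mathcal H_0$ and at least $2\gamma$ under $\mathcal H_1$.

On $I$ we have $\epsilon_n\le Cn^{-1/2}$, so Proposition 3.1 applies if $n_*$ is large. Put $\tilde x_n=\mathbb E\hat G_{1,n}$. By independence, the first sum in (4) has expectation $(\sum b_n\tilde x_n)^2-\sum b_n^2\tilde x_n^2$. Thus $\mathbb EQ_I$ differs from (5) by at most $C\sum_{n\in I}\epsilon_n^4\le C/n_1$. This is below $\gamma$ if $n_*$ is large.

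*Proof of statement (ii):* We have $\sum_{n\in I}\epsilon_n\le CK\Lambda$, so the second and third sums in (4) have variance at most $CK\Lambda$. With $e_n=\hat G_{1,n}-\tilde x_n$, the centered first sum equals
$$2\sum_nb_ne_n\sum_{n'\ne n}b_{n'}\tilde x_{n'}+\sum_{n\ne n'}b_nb_{n'}e_ne_{n'}.$$
The inner sums of the linear part are bounded, so this part has variance at most $C\Lambda/K$. The quadratic part has variance at most $2(\sum b_n^2\mathbb Ee_n^2)^2\le C\Lambda^2/K^2$. ∎

The two terms in (ii) balance when $K$ has order $\Lambda^{1/3}$. A window then contributes an inverse variance of order $\Lambda^{-4/3}$, which is $\Lambda^{-5/3}$ per octave.

## IV. ALGORITHMS

### A. Consistent testing

For an arbitrary noise law, define
$$\iota_j=\min\Big\{1,\ \sup_{2^{-j-1}\le t\le2^{-j}}\frac t{\psi(t)}\Big\}.$$

**Theorem 4.1:** Suppose that $\sum_j\iota_j=\infty$, which holds for every recurrent $\mathbb F$. There are estimators, depending only on $\mathbb F$, that converge almost surely to $\langle\Xi\rangle_\infty$ whenever this finite limit exists almost surely. In particular, $\mathbb F$ is consistently testable.

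*Proof:* The supremum defining $\iota_j$ is at least $\int_{2^{-j-1}}^{2^{-j}}dt/\psi(t)$. Hence recurrence implies $\sum\iota_j=\infty$.

Let $\omega_j$ minimize $\psi(t)/t$ on $[2^{-j-1},2^{-j}]$, so that $\psi(\omega_j)\le\omega_j/\iota_j$. Retain only the indices in $\mathcal J=\{j\ge7:\iota_j\ge j^{-2}\}$. The series still diverges over $\mathcal J$, and $\omega_j/\iota_j\le j^22^{-j}\le1/2$ there. For $j\in\mathcal J$, set
$$Z_j=\frac{2^{1-j}}{\omega_j}\sum_{n\in O_j}\hat G_1^{\omega_j,\,\omega_j/\iota_j}(Y_n).$$

Condition on $\Xi$. Convergence of the empirical mean gives $\Xi_n=o(n)$, so $|\omega_j\Xi_n|\le1$ on $O_j$ for large $j$. The average of $\Xi$ over $O_j$ is $2\langle\Xi\rangle_{2^j}-\langle\Xi\rangle_{2^{j-1}}$. Proposition 3.1 therefore yields $\mathbb EZ_j\to\langle\Xi\rangle_\infty$ and $\operatorname{Var}Z_j\le C/\iota_j$.

With all sums restricted to $\mathcal J$, let $A_j=\sum_{l\le j}\iota_l$. Then
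$$\sum_j\frac{\operatorname{Var}(\iota_jZ_j)}{A_j^2}\le C\sum_j\frac{\iota_j}{A_j^2}<\infty.$$
By Kolmogorov's strong law, $A_j^{-1}\sum_{l\le j}\iota_lZ_l\to\langle\Xi\rangle_\infty$ almost surely. Comparing the modulus of this estimator with $(\tau^-+\tau^+)/2$ gives consistent tests. ∎

### B. Sequential testing with prescribed levels

Suppose that Assumption 2.3 holds. Choose $j_0$ such that $2^{j_0-1}\ge n_*$ and $\Lambda_j\le2^{j/2}$ for all $j\ge j_0$. For $i\ge0$, the set
$$\Gamma_i=\{j\ge j_0:\ 8^i\le\Lambda_j<8^{i+1}\}$$
is an interval. Cut its octaves into windows of $K_02^i$ octaves, and discard any remainder. List all windows in time order as $I_1,I_2,\dots$. If $I_w$ comes from $\Gamma_i$, Proposition 3.2 bounds $\operatorname{Var}Q_{I_w}$ by $v_w:=C16^i$.

At the end of $I_w$, compute $R_w=\sum_{l\le w}Q_{I_l}/v_l$ and proceed as follows:
$$\begin{cases}\text{stop and decide }\mathcal H_1&\text{if }R_w\ge1/(\gamma\alpha),\\ \text{stop and decide }\mathcal H_0&\text{if }R_w\le-1/(\gamma\beta),\\ \text{continue}&\text{otherwise.}\end{cases}\tag{6}$$

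**Theorem 4.2:** Suppose that Assumptions 2.2 and 2.3 hold and that $\sum_j\Lambda_j^{-5/3}=\infty$. Then test (6) stops almost surely, with PFA $\le\alpha$ and PMD $\le\beta$.

*Proof:* Let $A_w=\sum_{l\le w}1/v_l$. Since $\sum_i32^{-i}|\Gamma_i|\ge\sum_{j\ge j_0}\Lambda_j^{-5/3}$,
$$\lim_wA_w\ge c\sum_i16^{-i}\Big(\frac{|\Gamma_i|}{K_02^i}-1\Big)=\infty.$$
Condition on $\Xi$. The increments of $R_w$ are independent, $\operatorname{Var}R_w\le A_w$, and $|\mathbb ER_w|\ge\gamma A_w$. By Chebyshev's inequality, the test stops almost surely.

For partial sums $M_w$ of independent centered variables and $a,b>0$, the Dubins–Savage inequality [16] states that
$$\mathbb P[\exists w:\ M_w\ge a+b\operatorname{Var}M_w]\le\frac1{1+ab}.$$
Under $\mathcal H_0$, apply it to $M_w=R_w-\mathbb ER_w$ with $a=1/(\gamma\alpha)$ and $b=\gamma$. This gives PFA $\le\alpha$. The bound on PMD is symmetric. ∎

## V. ANALYSIS: LOWER BOUNDS ON PFA AND PMD

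Both lower bounds use the *masks* of Lemma A.1. A mask is a random block of $k$ signal samples whose partial sums are $O(B)$ and whose total is much smaller. Once it is added to the noise, a shift $\vartheta$ of the whole block costs only $O(k^2\vartheta^2/B^2)$ in squared Hellinger distance.

### A. The limit of consistent testing

**Theorem 5.1:** Let $\mathbb F$ be any law with $\int^\infty dr/V(r)<\infty$, and fix the tolerances.

(i) For every $\varepsilon>0$, there are $N_0$ and two signals, one under each hypothesis, that satisfy both Assumptions 2.1 and 2.2 and have the following property. Every decision rule, even one that uses the entire sequence $Y$, has PFA $+$ PMD $\ge1-\varepsilon$.

(ii) If $\mathbb F$ has an everywhere positive density, the same holds with $N_0=1$ and some positive constant in place of $1-\varepsilon$.

*Proof of statement (i):* The hypothesis gives $\sum_l2^l/V(2^l)<\infty$ over large $l$, so $V$ is unbounded. Take $a$ and $r_0=2^{i_0}$ as in Lemma A.1, and set
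$$\bar V(B)=\inf_{r_0\le r\le B}V(r)(B/r)^{3/2},\qquad e_i=\frac{2^i}{\bar V(2^i)}.$$
Splitting the infimum into dyadic ranges gives
$$e_i\le2^{3/2}\sum_{l=i_0}^i2^{-(i-l)/2}\frac{2^l}{V(2^l)}.$$
Hence $\sum e_i<\infty$. Choose increasing integers $j_p\ge2p+i_0$, for $p\ge1$, such that $\sum_{i\ge j_p-p}e_i\le4^{-p}$. Put $B_j=2^{j-p}$ for $j_p\le j<j_{p+1}$. Then
$$B_j\to\infty,\qquad B_j=o(2^j),\qquad \sum_j\frac{2^j}{\bar V(B_j)}<\infty.\tag{7}$$

Let $k_j$ be the least power of two that is at least $B_j^2/\bar V(B_j)$. Since $\bar V(B)\le CB^{3/2}$ and $e_i\to0$, we have $cB_j^{1/2}\le k_j=o(B_j)$. By the definition of $\bar V$, the pair $(B_j,k_j)$ satisfies the hypotheses of Lemma A.1 for large $j$. Moreover, $k_j$ then divides $|O_j|$.

Fix a large $j_0$ and let $n_0=2^{j_0-1}$. Put $U_n=0$ for $n\le n_0$. Fill each $O_j$, $j\ge j_0$, with independent masks of parameters $(B_j,k_j)$. Each mask has total at most $B_j^{1/4}\le CB_j^{-1/4}k_j$ in modulus. Thus, for $N\in O_j$,
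$$|\langle U\rangle_N|\le C\sum_{i=j_0}^j2^{i-j}B_i^{-1/4}+130\,B_j2^{-j}.$$
This deterministic bound tends to zero as $j\to\infty$, and it is uniformly small if $j_0$ is large.

Take $\Xi_n=U_n$ under $\mathcal H_0$ and $\Xi_n=U_n+\theta\mathbb 1_{\{n>n_0\}}$ under $\mathcal H_1$. Both assumptions hold if first $j_0$, and then $N_0$, are large. By Lemma A.1, the laws $P_0,P_1$ of $Y$ satisfy
$$H^2(P_0,P_1)\le C\sum_{j\ge j_0}\frac{2^j}{k_j}\,\frac{k_j^2}{B_j^2}\le C\sum_{j\ge j_0}\frac{2^j}{\bar V(B_j)}.$$
By (7), this is at most $\varepsilon^2$ for large $j_0$. Finally, PFA $+$ PMD $\ge1-d(P_0,P_1)$.

*Proof of statement (ii):* Take $\varepsilon=1/2$ and use $\Xi=U+\theta$ under $\mathcal H_1$, which permits $N_0=1$. The first $n_0$ observations have equivalent laws under the two hypotheses. They are independent of the remaining observations, whose laws are not mutually singular. Hence $d(P_0,P_1)<1$. ∎

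The *Feller class* [17] consists of the laws with $r^2\mathbb P[|X_1|>r]=O(V(r))$ as $r\to\infty$. It contains every law in the domain of attraction of a stable law.

**Corollary 5.2:** For $\mathbb F$ in the Feller class, the following are equivalent:

(a) $\mathbb F$ is consistently testable;

(b) $\int^\infty dr/V(r)=\infty$;

(c) $\mathbb F$ is recurrent.

In particular, a stable law is consistently testable if and only if its index is at least one.

*Proof:* Theorem 5.1 gives (a)⇒(b). In the Feller class, (1) gives $\psi(t)\le Ct^2V(1/t)$ for small $t$, so (b)⇒(c) by the substitution $r=1/t$. Theorem 4.1 gives (c)⇒(a). For a stable law of index $p$, we have $\psi(t)\sim c|t|^p$ near zero. ∎

*Remark 2:* The hypothesis of Theorem 5.1 is the weakest possible among conditions that are unchanged when $|X_1|$ is altered by a factor of at most two. Indeed, suppose that $\int^\infty dr/V(r)=\infty$, and round $|X_1|$ up to a power of two. At $t=2\pi2^{-j-3}$, rounded values of modulus at least $2^{j+3}$ do not contribute to the cosine bound in (1). The rounded law thus has $\iota_j\ge\min\{1,2^j/(4V(2^{j+3}))\}$, and Theorem 4.1 applies to it.

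Outside the Feller class, recurrence is not necessary. We use a lacunary law, in the spirit of Shepp [18]. Give mass $2^{-i-1}$ to each of $\pm a_i$, where $a_i=2^{4^i}$ and $i\ge1$. Then $V(r)\le a_i^2$ for $r<a_i^4$, so this law is consistently testable by the preceding paragraph.

Given $n$, let $i\ge2$ be least with $a_i>na_{i-1}$, so that $2^i=O(\sqrt{\log n})$. A return to zero at time $n$ forces the steps $\pm a_l$ to cancel separately for each $l\ge i$. By conditioning on their numbers, which are concentrated binomials, this happens for $l=i,i+1,i+2$ with probability $O((2^i/n)^{3/2})$. The bound is summable, so the law is not recurrent. ∎

### B. The limit of prescribed error levels

We now show that the rate $\Lambda_j^{-5/3}$ per octave in Theorem 4.2 cannot be improved.

**Proposition 5.3:** Under Assumption 2.3, there are constants $C_*$ and $C$, independent of $s$, with the following property. Suppose that
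$$C_*\le\Lambda_j\le(2^j/s)^{9/8}/C_*\qquad\text{for all }j\ge j_0.\tag{8}$$
Put $n_0=2^{j_0-1}$. Let $\kappa>0$ be the integral of the minimum of the three densities of $(X_n+\vartheta)_{n\le n_0}$, for $\vartheta\in\{0,\theta,-\theta\}$.

For every $J$ with $j_0\le J\le\infty$, there are two signals, one under each hypothesis, that satisfy Assumption 2.2 with $N_0=1$ and for which the laws $P_0,P_1$ of $(Y_n)_{n\le2^J}$ obey
$$1-d(P_0,P_1)\ge\kappa\big(1-C\sqrt{\mathcal E}\big),\qquad \mathcal E=\sum_{j=j_0}^J\Lambda_j^{-5/3}.\tag{9}$$

*Proof:* We may assume that $\mathcal E$ is below a small constant, since otherwise (9) is trivial for large $C$.

*Step 1: Blocks.* We choose a small $\delta\in(0,1]$ such that
$$152\,\delta\le\min\{\tau^-,(\tau_H-\tau^+)/2\},\tag{10}$$
and afterwards choose $C_*$ large. Let $\ell_j$ be the largest power of two not exceeding $\Lambda_j$, and put
$$z_j=2^j/s,\qquad B_j=\delta2^j,\qquad k_j=2^{j-2}/\ell_j.$$
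For $j_0\le j\le J$, divide $O_j$ into $\ell_j$ blocks, each made of two halves of length $k_j$. Number all blocks $b=1,2,\dots$, and let $n_b$ be the time just before block $b$.

By (8), $z_j$ is large. We have $z_j/(4L(z_j))\le k_j\le z_j$, so $k_j\ge cz_j^{1/2}$ is a large power of two. By (2) and (3), for $1\le r\le z_j$ and small $\delta$,
$$k_jV^*(r)\ge cz_j^{1/2}r^{3/2}\ge(\delta z_j)^{1/2}r^{3/2}.$$
Lemma A.1 therefore applies to $X^*$ with parameters $(\delta z_j,k_j)$.

Multiply the resulting masks by $s$, and assign an independent one, $U^{(b)}$, to each block $b$ of $O_j$. Its partial sums are bounded by $65B_j$. Its total $\zeta_b$ is symmetric, and (8) gives
$$\ell_j^{2/3}|\zeta_b|\le\ell_j^{2/3}sz_j^{1/4}\le C_*^{-2/3}2^j\le B_j.\tag{11}$$
Let $P_b^\pm$ be the law of a half-block of observations whose signal is $U^{(b)}$ shifted by $\pm2\theta$ in every coordinate. Then
$$H^2(P_b^+,P_b^-)\le Ck_j^2/B_j^2\le C\ell_j^{-2}.\tag{12}$$

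*Step 2: Signals.* Under both hypotheses, the signal in the second half of block $b$ is $U^{(b)}+2\theta\sigma_b$, where $\sigma_b\in\{-1,1\}$. All random choices below are independent of each other, of the masks and of the noise.

Under $\mathcal H_0$, the $\sigma_b$ are independent fair signs. The signal vanishes up to time $n_0$ and in all first halves.

Under $\mathcal H_1$, the signal equals $\theta\sigma_0$ up to time $n_0$, where $\sigma_0$ is a fair sign. For a block $b$ of $O_j$, draw a Bernoulli variable $\phi_b$ with mean $q_b=\ell_j^{-4/3}$, and set $\sigma_b=(-1)^{\phi_b}\sigma_{b-1}$. If $\phi_b=0$, the signal vanishes in the first half. If $\phi_b=1$, which we call a *switch*, it vanishes there except at one uniformly chosen time. At that time it equals $\sigma_b(2\theta n_b+\chi_b)$, with $\chi_b$ uniform on $[-B_j,B_j]$.

If $J<\infty$, continue both signals by $\Xi_n=\langle\Xi\rangle_{2^J}$ for $n>2^J$.

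*Step 3: Admissibility.* Call a realization *good* if the following hold within every octave $O_j$, $j_0\le j\le J$:

- the partial sums of the $\zeta_b$ have modulus at most $B_j$;
- under $\mathcal H_0$, the partial sums of the $\sigma_b$ have modulus at most $\ell_j^{2/3}$;
- under $\mathcal H_1$, there are at most four switches.

By (11) and Hoeffding's maximal inequality [19], each of the first two conditions fails with probability at most $2\exp(-\ell_j^{1/3}/2)$. The third fails with probability at most $(\ell_j\cdot\ell_j^{-4/3})^5=\ell_j^{-5/3}$. A realization is thus good with probability at least $1-C\mathcal E$.

Consider a good realization and a time $N\in O_j$. The masks contribute at most $67B_j$ in modulus to $N\langle\Xi\rangle_N$. Under $\mathcal H_0$, the signs contribute at most $\sum_{i\le j}2\theta k_i\ell_i^{2/3}\le2B_j$, provided that $C_*$ is large.

Under $\mathcal H_1$, omit the masks and the $\chi_b$ for a moment. By induction, the signal sum at the end of block $b$ is $\sigma_b\theta$ times the elapsed time. Inside the block, its modulus differs from $\theta N$ by at most $\theta k_j\le B_j$. The $\chi_b$ contribute at most $4\sum_{i\le j}B_i\le8B_j$.

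Since $76B_j\le152\delta N$, condition (10) shows that good realizations satisfy Assumption 2.2 with $N_0=1$. Our two signals are those of Step 2 conditioned on being good. They remain independent of the noise.

*Step 4: Likelihood ratio.* Let $P_0^\circ,P_1^\circ$ be the laws of $(Y_n)_{n_0<n\le2^J}$ before conditioning. Under $P_0^\circ$, the half-blocks are independent. First halves are pure noise, and the second half of block $b$ has law $(P_b^++P_b^-)/2$.

The density of $P_b^\pm$ with respect to this mixture is $1\pm g_b$, where $|g_b|\le1$ and $g_b$ has mean zero. By (12),
$$e_b:=\mathbb E_0^\circ g_b^2=\frac12\int\frac{(dP_b^+-dP_b^-)^2}{dP_b^++dP_b^-}\le H^2(P_b^+,P_b^-)\le C\ell_j^{-2}.\tag{13}$$

Now consider a switch in $O_j$, in a given direction. The jump has modulus at most $R=(2\theta+1)2^j$. Let $\pi(y)$ be the density of noise plus jump, divided by the noise density. For $|y|\le2R$, the numerator is at most $1/(2B_j)$, and the denominator is at least $c\Lambda_j4^{-j}$ by (2). For $|y|>2R$, subtracting the jump changes $|y|$ by a factor of at most two, so $\pi(y)\le C$. Hence $\sup\pi\le Ck_j$.

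The likelihood ratio of the first half is $k_j^{-1}\sum_n\pi(Y_n)$. Under $P_0^\circ$, it has mean one and second moment at most $1+\sup\pi/k_j\le C_1$, for a constant $C_1$.

Let $(\sigma',\phi')$ be an independent copy of the sequences $(\sigma,\phi)$ used under $\mathcal H_1$. By Fubini's theorem and the Cauchy–Schwarz inequality, the likelihood ratio of the first $n$ blocks has second moment at most
$$\mathbb E\prod_{b\le n}(1+\sigma_b\sigma_b'e_b)\,C_1^{\phi_b\phi_b'}.$$
By (13), Lemma A.2 applies with $r_b=C\ell_j^{-2/3}$, which is nonincreasing in $b$. Each of the $\ell_j$ blocks of $O_j$ contributes at most $C\ell_j^{-8/3}$ to the exponent. The second moment is therefore at most $e^{C\mathcal E}$ for every $n$. It follows that $d(P_0^\circ,P_1^\circ)\le C\sqrt{\mathcal E}$, also when $J=\infty$.

*Step 5: The initial segment.* Conditioning moves each law by at most $C\mathcal E$ in total variation. The conditioned laws $P_0',P_1'$ thus satisfy $d(P_0',P_1')\le C\sqrt{\mathcal E}$. Let $\Pi$ be the measure whose density is the minimum defining $\kappa$. Then $P_i\ge\Pi\otimes P_i'$ for $i=0,1$, which proves (9). ∎

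**Theorem 5.4:** Under Assumption 2.3:

(i) $\mathbb F$ is consistently testable if and only if $\displaystyle\int^\infty\frac{dx}{xL(x)}=\infty$;

(ii) $\mathbb F$ is uniformly testable if and only if $\displaystyle\int^\infty\frac{dx}{xL(x)^{5/3}}=\infty$.

If the second integral converges, then for all tolerances and all $N_0$, the sum of the worst-case PFA and PMD under Assumption 2.2 is bounded away from zero. This holds even for rules that use the entire sequence $Y$.

*Proof of statement (i):* By (3), $\mathbb F$ is in the Feller class and $V(r)$ has order $rL(r)$. Apply Corollary 5.2.

*Proof of statement (ii):* The integral diverges exactly when $\sum\Lambda_j^{-5/3}$ does. In that case, apply Theorem 4.2. Otherwise $\Lambda_j\to\infty$, and slow variation gives (8) for large $j_0$. Apply Proposition 5.3 with $J=\infty$ and with $j_0$ so large that $C\sqrt{\mathcal E}\le1/2$. Every rule then has PFA $+$ PMD $\ge\kappa/2$. ∎

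## VI. AN EXTENSION: SAMPLE SIZE IN CAUCHY NOISE

The exponent $5/3$ also governs the cost of testing in ordinary Cauchy noise, whose density is $s/(\pi(s^2+x^2))$. Consider the tests with PFA $\le\alpha$ and PMD $\le\beta$ for all signals satisfying Assumption 2.2. Let $N^*(s)$ be the infimum, over these tests, of the supremum of $\mathbb E[T]$ over these signals.

**Theorem 6.1:** Fix the tolerances, $N_0$ and $\alpha,\beta\in(0,1/2)$. There are $c,C>0$, depending only on these parameters, such that for all large $s$,
$$\exp(cs^{5/3})\le N^*(s)\le\exp(Cs^{5/3}).$$
A fixed-sample-size test achieves the upper bound.

*Proof:* Here $L=1$ and $\Lambda_j=s$.

For the upper bound, Proposition 3.2 applies from some octave $j_0=O(\log s)$ onward. Take $w$ consecutive windows of $K=K_0\lceil s^{1/3}\rceil$ octaves each, and decide by the sign of $\sum Q_I$. By Chebyshev's inequality, both error probabilities are at most $Cs^{4/3}/w$. Thus $w=O(s^{4/3})$ suffices, and the test uses at most $2^{j_0+wK}$ samples.

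For the lower bound, let $\varepsilon=(1-\alpha-\beta)/3$. For small constants $c_1,c_2>0$, choose $j_0$ and $J$ by
$$c_1s^2/2<2^{j_0}\le c_1s^2,\qquad J=j_0+\lfloor c_2s^{5/3}\rfloor.$$
Condition (8) holds for large $s$. The Fisher information for location is $1/(2s^2)$, so shifting one noise sample by $\pm\theta$ costs at most $\theta^2/(8s^2)$ in $H^2$. Hence $\kappa\ge1-2\theta\sqrt{c_1}\ge1-\varepsilon$. Also, $\mathcal E\le2c_2$ for large $s$. Proposition 5.3 therefore gives $d(P_0,P_1)\le2\varepsilon$ if $c_2$ is small.

For any test with the required levels,
$$\beta\ge\mathbb P_1[T\le2^J,\mathcal D=0]\ge1-\alpha-\mathbb P_0[T>2^J]-2\varepsilon.$$
Thus $\mathbb P_0[T>2^J]\ge\varepsilon$, and $\mathbb E_0[T]\ge\varepsilon2^J$. ∎

*Remark 3:* For constant signals, the sample median needs only $O(s^2)$ observations. If the signal is arbitrary but $\langle\Xi\rangle_N$ keeps one sign for $N\ge N_0$ under $\mathcal H_1$, then $\exp(O(s))$ observations suffice. Indeed, in the proof of Proposition 3.2, the statistic $\sum b_n\hat G_{1,n}$ estimates $\mu$ with bias $O(1/n_1)$ and variance $O(s/K)$. One window of $O(s)$ octaves is then enough. The exponent $5/3$ is therefore caused by sign changes. ∎

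## VII. DISCUSSION

Table I applies the results to specific laws. In it, $f_p$ is the density proportional to $(\log(e+|x|))^p/(1+x^2)$, so that $f_0$ is the Cauchy density.

**TABLE I:** Attainability of the two guarantees of [1].

| Noise law | Consistently testable | Uniformly testable |
|---|---|---|
| $f_p$, $0\le p\le3/5$ | yes | yes |
| $f_p$, $3/5<p\le1$ | yes | no |
| $f_p$, $p>1$ | no | no |
| Stable, index below one | no | no |

The lower bounds hold when the noise law is known, and hence also when it is unknown. The tests of Sections IV and VI use its characteristic function. In this respect they need more information than [1, Theorem 4.2], which allows unknown noise with three moments.

The signals in our lower bounds have unbounded samples, as the model of [1] permits. These bounds do not apply if a fixed bound on $|\Xi_n|$ is also imposed.

## VIII. CONCLUSION

For known noise, the two guarantees of *Seq*RDT can be extended to laws without a mean, but they stop at different points. Within the Feller class, consistency is attainable exactly when the symmetrized noise walk is recurrent. For the near-Cauchy densities of Assumption 2.3, prescribed error levels are attainable exactly when $\int^\infty dx/(xL(x)^{5/3})$ diverges, and the same exponent determines the sample size in Cauchy noise. We have not determined the constant in the exponent of Theorem 6.1, or a criterion for consistency that covers all laws outside the Feller class.

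## APPENDIX A
## USEFUL LEMMAS

**Lemma A.1 (Masks):** Suppose that $V$ is unbounded. Fix $a\ge1$ with $\mathbb P[|X_1|\le a]\ge1/2$, and $r_0\ge a$ with $V(r_0)\ge8a^2$. Let $B\ge r_0$, and let $k\le B^2/(8a^2)$ be a positive multiple of 32 such that
$$kV(r)\ge B^{1/2}r^{3/2}\qquad\text{for }r_0\le r\le B.\tag{14}$$
There is a random vector $U\in\mathbb R^k$, independent of $X$, with the following properties.

(i) Its partial sums have modulus at most $65B$. Its total is symmetric and has modulus at most $B^{1/4}$.

(ii) The laws $P^\vartheta$ of $(\vartheta+U_i+X_i)_{i\le k}$ satisfy
$$H^2(P^\vartheta,P^{\vartheta'})\le C\,\frac{k^2(\vartheta-\vartheta')^2}{B^2}\qquad\text{for all }\vartheta,\vartheta'\in\mathbb R,$$
where $C$ depends only on $\mathbb F$, $a$ and $r_0$.

*Proof:* The mask is built from a truncated copy of the noise. An observer cannot tell which summand produced a given impulse, and so remains uncertain about the sum of the copy at scale $B$.

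*Step 1: One sample.* Let $v=B^2/k$, so that $8a^2\le v\le V(B)$. Restrict $\mathbb F$ to a symmetric interval, retaining a fraction of the endpoint atoms if necessary, to obtain a measure $\nu\le\mathbb F$ with $\int x^2d\nu=v$. Since $V(a)\le a^2<v$, this measure agrees with $\mathbb F$ on $[-a,a]$. Its mass $|\nu|$ is thus at least $1/2$. By (14), for $r_0\le r\le B$,
$$V_\nu(r):=\int_{|x|\le r}x^2d\nu=\min(V(r),v)\ge\max\{8a^2,\ v(r/B)^{3/2}\}.\tag{15}$$

Let $X_i'$ be i.i.d. with law $\nu/|\nu|$ and independent of $X$. Put $\eta_i=X_i'-\mathbb EX_i'$ and $Z_i=X_i+\eta_i$. Then $\operatorname{Var}\eta_i\le2v$. Define
$$\rho(t)=\mathbb E\big|\mathbb E[e^{\mathrm it\eta_1}\mid Z_1]\big|=\sup_{|g|\le1}\big|\mathbb E[g(X_1+X_1')e^{\mathrm itX_1'}]\big|.$$
The law of $(X_1,X_1')$ dominates $\nu\otimes\nu$. On this part, symmetrize in the two coordinates. On the remaining part, bound the integrand by one. This gives
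$$1-\rho(t)\ge\iint\Big(1-\Big|\cos\frac{t(x-x')}2\Big|\Big)\,d\nu(x)\,d\nu(x').$$

Suppose that $r=1/|t|\in[r_0,B]$, and put $\lambda=B|t|$. Restrict the integral to $|x|\le r$ and $|x'|\le a$. Use $1-\cos u\ge u^2/3$ for $|u|\le1$, together with $(x-x')^2\ge x^2/2-x'^2$. By (15),
$$1-\rho(t)\ge\frac{t^2}{12}\Big(\frac{V_\nu(r)}4-a^2\Big)\ge\frac{t^2V_\nu(r)}{96}\ge\frac{\lambda^{1/2}}{96k}.\tag{16}$$

*Step 2: Bounded partial sums.* Let $m=k/32$, and define
$$S_l=\sum_{i\le l}\eta_i,\qquad M_l=\max_{0\le i\le l}|S_i|,\qquad w_l=(1-M_l/B)_+.$$
Doob's inequality gives $\mathbb EM_l\le2B\sqrt{2l/k}$. The difference $M_m-M_{m-l}$ is at most the maximal modulus of the partial sums of the last $l$ increments. Consequently,
$$\mathbb Ew_m\ge\frac12,\qquad \mathbb E|w_m-w_{m-l}|\le2\sqrt{2l/k}\quad(l\le m).$$

Reweight the law of $(X_i,\eta_i)_{i\le m}$ by $w_m/\mathbb Ew_m$, and denote the new expectation by $\tilde{\mathbb E}$. Under the new law, $M_m\le B$. The noise keeps its distribution and remains independent of $\eta$.

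Write $Z=(Z_1,\dots,Z_m)$. Replacing $w_m$ by $w_{m-l}$ and using the independence of the last $l$ pairs under the original law, we obtain
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[e^{\mathrm itS_m}\mid Z]\big|=\frac{\mathbb E\big|\mathbb E[w_me^{\mathrm itS_m}\mid Z]\big|}{\mathbb Ew_m}\le4\sqrt{2l/k}+2\rho(t)^l.$$
Take $l=\lceil m\lambda^{-1/4}\rceil$. Condition (14) at $r_0$ gives $1/k\le CB^{-1/2}\le C\lambda^{-1/4}$, so $l/k\le C\lambda^{-1/4}$. By (16), $\rho(t)^l\le\exp(-c\lambda^{1/4})$. Thus
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[e^{\mathrm itS_m}\mid Z]\big|\le C(B|t|)^{-1/8}\qquad\text{for }1/B\le|t|\le1/r_0.\tag{17}$$

*Step 3: The mask.* Concatenate 32 independent copies of the reweighted vectors, and again call the results $\eta,X,Z\in\mathbb R^k$. Let $\zeta_0$ be independent of them, with a fixed even, infinitely differentiable density supported in $[-1,1]$. Define
$$W=\sum_{i\le k}\eta_i+B^{1/4}\zeta_0,\qquad U_i=\eta_i-W/k.$$
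The partial sums of $\eta$ are bounded by $32B$, and $|W|\le33B$. The total of $U$ is $-B^{1/4}\zeta_0$. This proves (i).

*Step 4: Hellinger distance.* Given $Z$, the variable $W$ has a smooth density $p_Z$ supported in $[-33B,33B]$. Let $\Phi_Z$ be its characteristic function. We bound $\mathbb E|\Phi_Z(t)|$ in three ranges:

- by $1$ if $|t|\le1/B$;
- by $C(B|t|)^{-4}$ if $1/B\le|t|\le1/r_0$, using (17) for the 32 independent copies;
- by $C(B^{1/4}|t|)^{-12}$ if $|t|>1/r_0$, using the smoothness of the density of $\zeta_0$.

Fourier inversion gives
$$\mathbb E\|p_Z''\|_\infty\le\int t^2\,\mathbb E|\Phi_Z(t)|\,dt\le CB^{-3}.$$

A nonnegative $C^2$ function $p$ on $\mathbb R$ satisfies Glaeser's inequality $(p')^2\le2\|p''\|_\infty\,p$ [20], because $p(x)+up'(x)+u^2\|p''\|_\infty/2\ge0$ for all $u$. Hence $\sqrt{p_Z}$ is Lipschitz with constant $(\|p_Z''\|_\infty/2)^{1/2}$.

Finally, $\vartheta+U_i+X_i=Z_i-(W-k\vartheta)/k$ is a fixed function of $(Z,W-k\vartheta)$. Therefore
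$$H^2(P^\vartheta,P^{\vartheta'})\le\mathbb E\int\Big(\sqrt{p_Z(x+k\vartheta)}-\sqrt{p_Z(x+k\vartheta')}\Big)^2dx\le66Bk^2(\vartheta-\vartheta')^2\,\mathbb E\|p_Z''\|_\infty,$$
since the integrand vanishes outside a set of length $132B$. This proves (ii). ∎

**Lemma A.2 (Switching signs):** For every $C_1\ge1$, there is $q_*>0$ with the following property. Let $\sigma_0$ be a fair sign, and let $\phi_b$ be Bernoulli variables with means $q_b\le q_*$, all independent. Put $\sigma_b=(-1)^{\phi_b}\sigma_{b-1}$, and let $(\sigma',\phi')$ be an independent copy. If $0\le e_b\le\min(1,r_bq_b)$ with $(r_b)$ positive and nonincreasing, then
$$\mathbb E\prod_{b\le n}(1+\sigma_b\sigma_b'e_b)\,C_1^{\phi_b\phi_b'}\le\exp\sum_{b\le n}\big(C_1q_b^2+r_b^2q_b\big).$$

*Proof:* Let $D_b$ be the product up to index $b$. Put $A_b=\mathbb ED_b$ and $\mu_b=\mathbb E[D_b\sigma_b\sigma_b']/A_b$, so that $A_0=1$ and $\mu_0=0$. Define
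$$u_b=\mathbb EC_1^{\phi_b\phi_b'}=1+(C_1-1)q_b^2,\qquad \varrho_b=\frac{\mathbb E\big[C_1^{\phi_b\phi_b'}(-1)^{\phi_b+\phi_b'}\big]}{u_b}=1-\frac{4q_b(1-q_b)}{u_b}.$$
If $q_*$ is small, then $0\le\varrho_b\le1-q_b$. Independence gives
$$A_b=u_bA_{b-1}(1+e_b\varrho_b\mu_{b-1}),\qquad \mu_b=\frac{\varrho_b\mu_{b-1}+e_b}{1+e_b\varrho_b\mu_{b-1}}.$$
Hence $0\le\mu_b\le(1-q_b)\mu_{b-1}+e_b$. Extend the sequence $(r_b)$ to $b=0$ by repeating its first term. Then
$$e_b\mu_{b-1}\le r_bq_b\mu_{b-1}\le r_{b-1}\mu_{b-1}-r_b\mu_b+r_b^2q_b.$$
Insert this into $\log A_n\le\sum_{b\le n}(C_1q_b^2+e_b\mu_{b-1})$. The telescoping part equals $-r_n\mu_n\le0$, and the claim follows. ∎
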